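# How Many Labels Can Arbitrary Adversaries Corrupt?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the crowdsourcing model of Kleindessner and Awasthi, a majority of the workers follow the one-coin model and the others may collude arbitrarily. We ask how many labels such a coalition can force every aggregation method to get wrong, and we determine this number exactly for large crowds. Let a fraction $\alpha<1/2$ of the workers be adversarial, and let the others err with probability at most $\gamma<1/2$. Away from threshold values of $\alpha$, the answer is the smallest integer $r$ with

$$(1-\alpha)\Pr[\mathrm{Bin}(2r+1,\gamma)\le r]>1/2 .$$

It is the same for $2r$ tasks as for exponentially many, and it is attained in polynomial time for fixed $\alpha$ and $\gamma$. The proof rests on a sharp inequality for the Hamming cube: among all sets of a given radius, two points minimize both the Rademacher complexity and the sum of maximal likelihoods. The latter statement fails for five classes.

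## 1. Introduction

Labels collected from a crowd are made reliable by redundancy. Several workers answer each task, and a curator aggregates their answers. The standard theory uses the model of Dawid & Skene (1979), often in its one-coin form, in which each worker errs independently with a probability of her own. In this model, logarithmically many informative workers suffice to label all tasks correctly (Gao et al., 2016).

In peer grading or online rating, some workers coordinate. Kleindessner & Awasthi (2018) therefore allowed almost half of the workers to behave arbitrarily. They proved that the workers' error probabilities can still be estimated consistently, and they used the estimates as voting weights. However, an error probability is an average over tasks. A coalition that cares about ten particular essays can grade all others honestly and hardly change its averages.

This raises a question that error rates do not answer: *how many individual labels can a coalition corrupt, whatever the curator does?* General tools of robust statistics determine such quantities up to constant factors. We determine the number itself. For example, suppose that honest workers err with probability $0.4$ and that $30\%$ of a large crowd collude. Then the coalition can force four wrong labels, and a suitable algorithm prevents a fifth.

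## 2. Setup and problem formulation

There are $n$ workers and $m$ tasks with unknown labels $y^*\in Q=\{-1,+1\}^m$. Worker $j$ returns a vector $A_j\in Q$. Missing answers are discussed in Section 4.4. We write $d$ for Hamming distance and

$$P_{y,\varepsilon}(x)=\varepsilon^{d(x,y)}(1-\varepsilon)^{m-d(x,y)}$$

for the law of the answers of a one-coin worker with error probability $\varepsilon$.

The curator knows a *profile* $\gamma_1,\dots,\gamma_h\in[0,1/2]$. A crowd is *admissible* if it satisfies the following assumption.

**Assumption A.** There are $h$ distinct honest workers, whose identities are fixed but unknown. Their answer vectors are independent, and the $j$-th of them has law $P_{y^*,\varepsilon_j}$ for some unknown $\varepsilon_j\le\gamma_j$.

The other workers are adversaries. In our upper bound they may see $y^*$ and all honest answers. In our lower bound they are *oblivious*, meaning that their answers are independent of the honest workers' errors.

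Kleindessner & Awasthi (2018) draw the tasks i.i.d. and let each answer depend only on the task and on private randomness. We call this the *i.i.d. model*. Conditioning on the tasks turns it into a special case of our setup.

We ask for the smallest number of wrong labels $d(\hat y,y^*)$ that an estimator $\hat y$ can guarantee for all admissible crowds.

## 3. General outline of our approach

Define

$$M_r(\gamma)=\Pr[\mathrm{Bin}(2r+1,\gamma)\le r],\qquad \Psi(r)=\sum_{j=1}^h M_r(\gamma_j).$$

For any $2r+1$ given tasks, the expected number of honest workers who solve most of them correctly is at least $\Psi(r)$. Both $M_r(\gamma)$ and $\Psi(r)$ are nondecreasing in $r$.

Suppose that $\Psi(r)$ is clearly larger than $n/2$. Then two labelings that differ on $2r+1$ tasks cannot both be plausible, because each would need the support of more than half of the crowd on those tasks. So the set of plausible labelings has diameter at most $2r$, and any member makes at most $2r$ errors. Conversely, if $\Psi(r-1)$ is clearly smaller than $n/2$, the adversaries can make two labelings at distance $2r$ indistinguishable. This forces $r$ errors.

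To close the gap, we have to control the *radius*

$$\operatorname{rad}(F)=\min_{c\in Q}\max_{y\in F}d(c,y)$$

of the plausible set. The diameter does not suffice, since the radius of a subcube equals its diameter. The adversaries might therefore profit from making many nearby labelings plausible at once. We show that they never do: a set of radius $R$ costs at least as many workers as a pair of radius $R$.

**Main result.** *Fix $\alpha,\gamma\in(0,1/2)$, and let $h=\lceil(1-\alpha)n\rceil$ and $\gamma_1=\dots=\gamma_h=\gamma$. Put*

$$r=r(\alpha,\gamma)=\min\{k\ge0:\ (1-\alpha)M_k(\gamma)>1/2\},$$

*and assume that $(1-\alpha)M_k(\gamma)\ne1/2$ for all $k$. There is $c>0$ such that, as $n\to\infty$, uniformly over $2r\le m\le e^{cn}$,*

$$\inf_{\hat y}\ \sup_{y^*,\ \text{admissible crowds}}\mathbb E\,d(\hat y,y^*)=r+o(1).$$

*An algorithm with running time polynomial in $m$ and $n$ makes at most $r$ errors with probability $1-o(1)$. No estimator guarantees fewer errors with probability $1-o(1)$, even in the i.i.d. model.*

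Theorem 2 below is a finite-sample version for arbitrary profiles.

## 4. Details and analysis

### 4.1. The cost of a set of labelings

For nonempty $F\subseteq Q$ and $\gamma\in[0,1/2]$, define

$$Z_\gamma(F)=\sum_{x\in Q}\max_{y\in F}P_{y,\gamma}(x),\qquad \omega(F)=\mathbb E\max_{y\in F}\langle\xi,y\rangle,$$

where $\xi$ is uniform on $Q$. The sum $Z_\gamma(F)$ is the smallest total mass of a measure that dominates every $P_{y,\gamma}$, $y\in F$. It measures how many workers per honest worker are needed to make all of $F$ plausible. The quantity $\omega(F)$ is the Rademacher complexity of $F$.

Assign each $x\in Q$ to its nearest point in $F$, breaking ties by a fixed order on $Q$. Let $V(y;F)$ be the set of points assigned to $y$. Then

$$Z_\gamma(F)=\sum_{y\in F}P_{y,\gamma}(V(y;F)).\tag{1}$$

**Lemma 1.** *The set $V(y;F)$ is closed under changing a coordinate to agree with $y$. For any set $U$ with this property, $P_{y,\varepsilon}(U)$ is nonincreasing in $\varepsilon$.*

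*Proof.* Such a change lowers the distance to $y$ by one and every other distance by at most one. For the second claim, couple the errors monotonically in $\varepsilon$. ∎

### 4.2. Two labelings are cheapest

Let $X_k$ be a sum of $k$ independent uniform signs, and put $b_R=\mathbb E|X_{2R}|$.

**Theorem 1.** *There is an absolute constant $L\ge2$ such that every $F\subseteq Q$ of radius $R\ge1$ has a subset $F_0$ with $|F_0|\le L$ and*

$$\omega(F_0)\ge b_R,\qquad Z_\gamma(F_0)\ge 2M_{R-1}(\gamma)\quad\text{for all }\gamma\in[0,1/2].$$

*In particular, both inequalities hold for $F$. They are equalities for two points at distance $2R-1$ or $2R$.*

The subset $F_0$ need not have radius $R$. Preserving the radius can require $2^R$ points (see Alon et al., 2024).

A set of radius $R$ has diameter at most $2R$, so the theorem follows from the next three lemmas. They are proved in the appendix. The first one reduces all noise levels to the limit $\gamma\to1/2$.

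**Lemma 2.** *If $F$ has diameter at most $2R$ and $\omega(F)\ge b_R$, then $Z_\gamma(F)\ge2M_{R-1}(\gamma)$ for all $\gamma\in[0,1/2]$. For two points at distance $2R-1$ or $2R$, both inequalities are equalities.*

**Lemma 3.** *Every set of radius $R\geq 1$ and diameter $D$ has a subset $F_1$ with $|F_1|\le2^D+3$ and $\omega(F_1)\ge b_R$.*

**Lemma 4.** *In Lemma 3, the bound $2^D+3$ can be replaced by an absolute constant.*

### 4.3. Making labelings indistinguishable

The next lemma turns a set of small cost into an attack. It allows each labeling to have its own profile, which we use in Section 6.

**Lemma 5.** *Let $F\subseteq Q$, and let $H_y$, $y\in F$, be sets with union $\{1,\dots,h\}$. For $0<\delta<1$, put $s=\lceil\sqrt{(n/2)\ln(2/\delta)}\,\rceil$ and*

$$\mu(j,x)=\max_{y:\,j\in H_y}P_{y,\gamma_j}(x),\qquad W=\sum_{j,x}\mu(j,x).$$

*Suppose that $W+|F|s\le n$. Then for each $y\in F$ there is a random crowd with ground truth $y$ and oblivious adversaries that is admissible for the profile $(\gamma_j)_{j\in H_y}$ with probability at least $1-\delta$. The unconditional law of $(A_1,\dots,A_n)$ is the same for all $y\in F$.*

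*Proof.* For each member of $F$, reserve $s$ workers who return that member. Each of the other $n'\ge W$ workers independently draws a type $j$ and an answer $x$ from $\mu/W$. This defines the common law.

Fix $y$. Since $\mu(j,\cdot)\ge P_{y,\gamma_j}$ for $j\in H_y$, each draw can be realized as follows. For each $j\in H_y$, the worker is honest with error probability $\gamma_j$ with probability $1/W$. Otherwise she is an adversary and draws from the normalized remainder of $\mu$.

Order $H_y$ by increasing $\gamma_j$, and let $N_i$ count the honest workers among the $n'$ whose type is one of the first $i$. Then $\mathbb EN_i=n'i/W\ge i$. An empirical distribution function of $n'$ samples deviates anywhere from its mean by more than $s/n'$ with probability at most $2e^{-2s^2/n'}\le\delta$ (Massart, 1990). Outside this event, $N_i\ge i-s$ for all $i$. The $s$ workers who return $y$ are honest with error probability zero. Together with them, the crowd meets the profile. ∎

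### 4.4. Algorithm

Put

$$\tau=\sqrt{\tfrac n2\big((2r+1)L\ln(m+1)+\ln(1/\delta)\big)}.$$

A *test for $y$* is a set $F\ni y$ of at most $L$ labelings, all within distance $2r+1$ of $y$. The labeling $y$ *passes* this test if

$$\#\{j:A_j\in V(y;F)\}\ \ge\ \sum_{j=1}^hP_{y,\gamma_j}(V(y;F))-\tau.\tag{2}$$

A *pair test* is a test $\{y,y^T\}$, where $|T|=2r+1$ and $y^T$ is $y$ with the coordinates in $T$ flipped. Its outcome depends on $y$ only through the coordinates in $T$.

> **Algorithm 1**
>
> **Input:** answers $A_1,\dots,A_n$, the profile, $r$ and $\delta$.
>
> 1. Start with the empty prefix. For $i=1,\dots,m$, extend each stored prefix by both labels. Keep the extensions that pass all pair tests with $T\subseteq\{1,\dots,i\}$.
> 2. Let $\mathcal F$ consist of the resulting labelings that pass all their tests.
> 3. Return a labeling within distance $r$ of every member of $\mathcal F$. If $\mathcal F$ is empty, return any labeling.

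**Theorem 2.** *Let $r\ge0$ and $0<\delta<1/2$, and let $s$ be as in Lemma 5.*

*(a) If $2\Psi(r)>n+L\tau$, then on every admissible crowd Algorithm 1 makes at most $r$ errors with probability at least $1-\delta$. It uses $n(m+1)^{O(r+1)}$ arithmetic operations.*

*(b) Let $r\ge1$, $m\ge2r$ and $2\Psi(r-1)\le n-2s$. Then every estimator makes at least $r$ errors with probability at least $1/2-\delta$ on some admissible crowd with oblivious adversaries. Its worst-case expected number of errors is at least $(1-2\delta)r$. In the i.i.d. model, it makes at least $r$ errors with probability at least $e^{-2r}(1/2-\delta)$ on some admissible instance.*

*Proof.* (a) There are at most $(m+1)^{(2r+1)L}$ tests for $y^*$. By Lemma 1, the honest workers' expected contribution to the left side of (2) is at least the sum on the right. Hoeffding's inequality and a union bound give $y^*\in\mathcal F$ with probability at least $1-\delta$.

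It remains to show that a nonempty $\mathcal F$ always has radius at most $r$. Suppose first that $y,y'\in\mathcal F$ differ on all coordinates of a set $T$ of size $2r+1$. Their two pair tests on $T$ count complementary sets of workers. Adding them gives $n\ge2\Psi(r)-2\tau$, a contradiction. Hence $\mathcal F$ has diameter at most $2r$.

Now suppose that $\mathcal F$ has radius $R\ge r+1$, and take $F_0\subseteq\mathcal F$ from Theorem 1. By the diameter bound, $F_0$ is a test for each of its members. The sets $V(y;F_0)$ partition $Q$, so adding (2) and using (1) gives

$$n\ge\sum_{j=1}^hZ_{\gamma_j}(F_0)-L\tau\ge2\Psi(R-1)-L\tau\ge2\Psi(r)-L\tau.$$

This is again a contradiction.

The diameter argument also applies to the prefixes in Step 1, so at most $(m+1)^{2r}$ of them are kept at each stage. Every test depends on at most $(2r+1)L$ tasks. In Step 3, it suffices to search the ball of radius $r$ around one member of $\mathcal F$. This gives the running time.

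(b) Let $y^+$ and $y^-$ equal $+1$ outside a set $T$ of $2r$ tasks, and equal $+1$ and $-1$, respectively, on $T$. Apply Lemma 5 with the full profile for both. By Lemma 2, $W=2\Psi(r-1)$.

The numbers of errors that any output makes on $T$ against $y^+$ and against $y^-$ add up to $2r$. Under the common law, one of them is therefore at least $r$ with probability at least $1/2$, and one of them has mean at least $r$. Discarding inadmissible crowds reduces this probability by at most $\delta$ and this mean by at most $2r\delta$. Some admissible crowd does at least as badly as the average, which proves the first two claims.

For the i.i.d. model, take the task space $\{0,1,\dots,2r\}$, and give each nonzero task probability $1/m$. Task $0$ has label $+1$. The other tasks all have label $+1$ in one world and $-1$ in the other. In the construction above, an adversary of type $j$ answers outside $T$ like a one-coin worker with error probability $\gamma_j$, independently of her answers on $T$. We can thus draw her answers on $T$ in advance, use them on the nonzero tasks, and let her act as a one-coin worker on task $0$. This is a valid strategy in the i.i.d. model, as are the deterministic strategies of the reserved workers.

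If each nonzero task occurs exactly once, we recover the previous construction. With $\rho_i=i!/i^i$ and $\rho_0=1$, this event has probability $\rho_m/\rho_{m-2r}$. Since $\rho_i/\rho_{i-1}\ge1/e$, the probability is at least $e^{-2r}$. ∎

*Proof of the main result.* Both $2\Psi(r)-n$ and, if $r\ge1$, $n-2\Psi(r-1)$ are positive and of order $n$. For small $c$, part (a) applies with $\delta=e^{-2cn}$ and bounds the expected number of errors by $r+m\delta=r+o(1)$. Part (b) applies with $\delta=1/n$. ∎

**Missing answers.** The main result remains true, with a smaller $c$, if each answer is requested independently with a fixed probability $\kappa>0$ after the honest workers have been fixed. A test $F$ depends only on the set $U$ of tasks on which its members are not all equal. In (2), count only the workers who received all of $U$, and multiply the sum by $\kappa^{|U|}$. With probability at least $1-2\delta$, the truth passes all tests, and every $U$ of size at most $(2r+1)L$ is received by at most $\kappa^{|U|}n+\tau$ workers. Both contradictions in (a) then follow from $\kappa^{(2r+1)L}(2\Psi(r)-n)>(L+1)\tau$. The lower bound persists because a curator can discard answers.

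## 5. Related work

For crowds without adversaries, Gao et al. (2016) found the exact error exponent. With adversaries, Kleindessner & Awasthi (2018) and Ma & Olshevsky (2020) prove guarantees for recovering worker qualities and then predict labels by weighted votes. Jagabathula et al. (2017) bound the damage done by sophisticated adversaries in terms of the assignment graph when honest workers never err. Steinhardt et al. (2016) and Meister & Valiant (2018) tolerate a dishonest majority by using a few verified answers, and they bound an average error. Meister and Valiant also derive constraints from the answers on small sets of tasks, as our tests do.

Our setup is a form of the contamination model of Huber (1964). Robust mean estimation for product distributions (Diakonikolas et al., 2016) already implies that the number of errors can be bounded independently of $m$, with unspecified constants and at least of order $m$ workers. The attack in Lemma 5 adapts the classical two-point construction (Huber, 1964; He & Simpson, 1993; Chen et al., 2018). The bound $2r$ in Section 3 is the usual factor of two for minimum distance estimators (Donoho & Liu, 1988). Our contribution is to remove this factor, which to our knowledge gives the first exact count for a noisy crowd with adversaries.

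The closest relative of Theorem 1 that we know is the theorem of Linhart (1977) that segments minimize the mean width among convex bodies of given Euclidean circumradius. The Euclidean radius does not determine the Hamming radius, however. The cube $\{-1,+1\}^R$ and two of its opposite vertices have the same circumradius, while their Hamming radii are $R$ and $\lceil R/2\rceil$. Our proof is combinatorial. Lemma 2 uses differentiation along edges, as in the Margulis–Russo formula (Russo, 1981), and Lemma 4 uses Sudakov minoration for Bernoulli processes (Talagrand, 2021).

## 6. Examples

Table 1 lists some values of $r(\alpha,\gamma)$. Its last entry has the same proportions as the most adversarial admissible setting in the first experiment of Kleindessner & Awasthi (2018).

| | $\alpha=0.1$ | $\alpha=0.2$ | $\alpha=0.3$ | $\alpha=0.4$ | $\alpha=0.46$ |
|---|---|---|---|---|---|
| $\gamma=0.2$ | 0 | 0 | 0 | 1 | 2 |
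| $\gamma=0.3$ | 0 | 0 | 1 | 2 | 6 |
| $\gamma=0.4$ | 0 | 1 | 4 | 11 | 25 |

*Table 1. The number of labels that a coalition can corrupt in a large crowd.*

We have $r(\alpha,\gamma)=0$ exactly when $\alpha<(1-2\gamma)/(2-2\gamma)$. For fixed $\alpha$ and $\gamma\to1/2$, the central limit theorem gives

$$r(\alpha,\gamma)\sim\frac{\big[\Phi^{-1}\big(1/(2-2\alpha)\big)\big]^2}{2(1-2\gamma)^2},$$

where $\Phi$ is the standard normal distribution function.

**The curator needs to know the profile.** Let $\gamma=0.4$. Then $r(0.16,\gamma)=0$ and $r(0.22,\gamma)=1$. Take two labelings at distance two, with nested sets $H_y$ of sizes $0.84n$ and $0.78n$. In Lemma 5,

$$W=1.2\cdot0.78n+0.06n=0.996n,$$

so the two worlds are indistinguishable for large $n$. An estimator that is error-free with high probability against $16\%$ adversaries therefore makes two errors with high probability on some crowd with $22\%$ adversaries. No estimator is exactly optimal for both.

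**With five classes, pairs are not cheapest.** Let an honest worker give the correct class with probability $\theta$ and a uniformly random class otherwise. Define the cost $Z$ as before. The set $\{1,2\}^2$, padded by constant coordinates, has radius two and cost $(1+\theta)^2$.

A pair of radius two has distance at least three. At distance three, its cost is one plus a total variation distance, namely

$$1+\tfrac52\theta\,\mathbb E|N_1-N_2|+O(\theta^2)=1+2.04\,\theta+O(\theta^2).$$

Here $N_1,N_2$ count the classes $1,2$ in three uniform draws, and $\mathbb E|N_1-N_2|=0.816$. For small $\theta$, we can place $1/(1-\alpha)$ strictly between the two costs. The adversaries then cannot afford any pair of radius two. Yet Lemma 5, whose proof works for any alphabet, lets them force two errors with probability $1/4-o(1)$.

## 7. Discussion

With binary labels, a colluding minority can do no better than to create doubt between two labelings. To keep the guarantee of $r$ errors against this attack, the curator must return a labeling halfway between them. A method that commits to one of the two explanations risks $2r$ errors.

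Our result has two limitations. First, Theorem 2(a) needs $\Psi(r)-n/2$ to be at least of order $\sqrt{n(r+1)\ln(m+1)}$. It therefore does not cover a bare majority of $n/2+2$ honest workers as $n$ grows. Second, Algorithm 1 is mainly of theoretical interest. Its exponent grows with $r$, and our constant $L$ is very large, although Lemma 3 allows it to be replaced by $\min\{L,4^r+3\}$. We do not know whether an exponent independent of $r$ is possible, or which sets are cheapest when there are more than two classes.

## Appendix

### A. Elementary facts

Put $u_k=\Pr[X_{2k}=0]=\binom{2k}{k}4^{-k}$. Since $\mathbb E|X_{k+1}|-\mathbb E|X_k|=\Pr[X_k=0]$ and $u_{k+1}=u_k(2k+1)/(2k+2)$, we have

$$b_k=u_0+\dots+u_{k-1}=2ku_k,\qquad \mathbb E|X_k|=b_{\lceil k/2\rceil}.$$

Thus $u_k$ decreases, and $b_k$ is increasing and concave. For $k\ge1$, the identity $b_{k+1}/b_k=1+1/(2k)$ shows that

$$b_k^2/k\ \text{ increases},\qquad b_k^2/(4k-1)\ \text{ decreases}.\tag{3}$$

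As $b_1=1$, it follows that

$$\frac1{2\sqrt k}\le u_k\le\frac1{\sqrt{3k}}.\tag{4}$$

By the symmetry $\xi\mapsto-\xi$, the complexity $\omega(F)$ is half the expected range of the numbers $\langle\xi,y\rangle$, $y\in F$. The range of three numbers is half the sum of their pairwise distances. Therefore

$$\omega(\{y,y'\})=b_{\lceil d(y,y')/2\rceil},\qquad \omega(\{y_1,y_2,y_3\})=\frac12\sum_{i<j}b_{\lceil d(y_i,y_j)/2\rceil}.\tag{5}$$

### B. Proofs

**Proof of Lemma 2.** Put $\theta=1-2\gamma$, and let $y(x)$ be the point of $F$ to which $x$ is assigned. By (1), $Z_\gamma(F)$ equals

$$Z(\theta)=2^{-m}\sum_x\prod_l\big(1+\theta x_ly(x)_l\big).$$

We have $Z(0)=1$ and $Z'(0)=\omega(F)$. We claim that

$$Z'(\theta)\ge(1-\theta^2)^{R-1}Z'(0),\qquad0\le\theta\le1.\tag{6}$$

Differentiation gives

$$2^mZ'(\theta)=\sum_i\sum_xx_iy(x)_i\prod_{l\ne i}\big(1+\theta x_ly(x)_l\big).$$

For each $i$, pair the points $x,x'$ that differ only in $x_i=+1$ and $x'_i=-1$. If $y(x)=y(x')$, their terms cancel. Otherwise write $y=y(x)$ and $y'=y(x')$. Lemma 1 forces $y_i=+1$ and $y'_i=-1$.

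Let $J$ be the set of the other coordinates on which $y$ and $y'$ differ, and let $I$ be the set on which they agree. Put $\sigma=\sum_{l\in J}x_ly_l$. Since $y$ is nearest to $x$, we have $\sigma\ge-1$. Since $y'$ is nearest to $x'$, we have $\sigma\le1$. Hence, for either parity of $|J|$,

$$\prod_{l\in J}(1+\theta x_ly_l)+\prod_{l\in J}(1-\theta x_ly_l)=2(1-\theta^2)^{\lfloor|J|/2\rfloor}.$$

The pair therefore contributes

$$2(1-\theta^2)^{\lfloor|J|/2\rfloor}\prod_{l\in I}(1+\theta x_ly_l),\tag{7}$$

where $\lfloor|J|/2\rfloor\le R-1$ by the diameter bound.

Fix $i$, $y$, $y'$ and $x_J$. By Lemma 1, the set of $x_I$ for which $y(x)=y$ and $y(x')=y'$ is closed under changing coordinates to agree with $y_I=y'_I$. So the sum of the product in (7) over this set is at least its value at $\theta=0$. Summing over $i,y,y',x_J$ proves (6).

For two points at distance $2R-1$ or $2R$, the exponent in (7) is always $R-1$, and $x_I$ is unconstrained. Hence (6) is an equality. Moreover, $Z'(0)=b_R$ by (5). At distance $2R-1$, (1) gives $Z=2M_{R-1}(\gamma)$, so

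$$2M_{R-1}(\gamma)=1+b_R\int_0^\theta(1-v^2)^{R-1}\,dv.$$

Integrating (6) proves all claims. ∎

**Proof of Lemma 3.** Let $F$ be the given set. Choose $a,a'\in F$ at distance $D$, and let $S$ be the set of coordinates on which they differ. We write $\langle\cdot,\cdot\rangle_S$ for the inner product restricted to $S$. Put

$$K=\lceil D/2\rceil,\qquad\Delta=R-K.$$

Since $K\le R\le D$, we have $0\le\Delta\le K$. If $\Delta=0$, the pair $\{a,a'\}$ suffices. Assume that $\Delta\ge1$. We must improve on $\omega(\{a,a'\})=b_K$ by

$$G=b_R-b_K=u_K+\dots+u_{K+\Delta-1}\le\min\{\Delta u_K,\ b_{2\Delta}-b_\Delta\}.\tag{8}$$

We derive two lower bounds. The first is strong if $F$ extends far outside $S$, and the second if it does not.

*First bound.* Let $q(y)$ be the number of coordinates outside $S$ on which $y$ differs from $a$. Let $\bar y\in F$ maximize it, and put $q=q(\bar y)$. Then $d(\bar y,a)+d(\bar y,a')=D+2q$. The numbers $k_1=\lceil d(\bar y,a)/2\rceil$ and $k_2=\lceil d(\bar y,a')/2\rceil$ are at most $K$, and their sum is at least $K+q$. Concavity gives $b_{k_1}+b_{k_2}\ge b_K+b_q$. By (5),

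$$\omega(\{a,a',\bar y\})\ge b_K+b_q/2.\tag{9}$$

*Second bound.* Put $t=\Delta-q$. For $z\in\{-1,+1\}^S$, consider the point equal to $-z$ on $S$ and to $a$ elsewhere. Some $y_z\in F$ is at distance at least $R$ from it. This means that

$$\langle z,y_z\rangle_S+2q(y_z)\ge2R-D,\qquad\text{so}\qquad\langle z,y_z\rangle_S\ge2K-D+2t.\tag{10}$$

Let $F_1$ consist of $a,a',\bar y$ and all $y_z$. Given $\xi_S=z$, select whichever of $a,a',y_z$ has the largest inner product with $z$ on $S$. The coordinates outside $S$ contribute zero in expectation. Hence

$$\omega(F_1)\ge b_K+\mathbb E\big(2K-D+2t-|X_D|\big)_+.\tag{11}$$

*Case 1: $4t<\Delta$.* By (8) and (9), it suffices to show that $b_q/2\ge b_{2\Delta}-b_\Delta$. By (3),

$$(b_{2\Delta}/b_\Delta)^2\le2+\frac1{4\Delta-1}.\tag{12}$$

Together with $b_2/b_1=3/2$, this gives $b_{2\Delta}\le\frac32b_\Delta$ for all $\Delta\ge1$, which settles the case $q\ge\Delta$.

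If $q<\Delta$, then $t\ge1$, $\Delta\ge5$ and $4q\ge3\Delta+1$. By (3),

$$(b_q/b_\Delta)^2\ge\frac{4q-1}{4\Delta-1}>\frac34.$$

By (12), $b_{2\Delta}/b_\Delta\le\sqrt{39/19}<1+\sqrt3/4$. These two inequalities give the claim.

In the remaining cases $4t\ge\Delta$, so $t\ge1$.

*Case 2: $D$ is odd.* Here $\Pr[|X_D|=1]=2u_K$. The last term in (11) is at least $4tu_K\ge\Delta u_K\ge G$.

*Case 3: $D$ is even and $t\ge2$.* The function $f(v)=\mathbb E(2v-|X_D|)_+$ is convex, with $f(0)=0$ and

$$f(2)=4u_K+4u_K\frac K{K+1}=8u_{K+1}.$$

Thus $f(t)\ge4tu_{K+1}$. The inequality $u_K+u_{K+3}\le2u_{K+1}$ is equivalent to $4K^2+2K\ge15$, which holds because $K\ge t\ge2$. Consequently,

$$G\le u_K+\dots+u_{K+4t-1}\le4tu_{K+1}\le f(t).$$

*Case 4: $D$ is even and $t=1$.* Here $\Delta\le4$. If $\Delta\le2$, the last term in (11) is $2u_K\ge G$. It remains to treat $\Delta\in\{3,4\}$, where $q=\Delta-1$. We improve (9) by estimating

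$$Y=\max_{y\in F_1}\langle\xi,y\rangle-\max_{y\in\{a,a',\bar y\}}\langle\xi,y\rangle\ \ge0.$$

Condition on $\xi_S=z$, where $\langle z,a\rangle_S=0$. These $z$ have total probability $u_K$. With conditional probability at least $2^{-q}$, the vector $\xi$ agrees with $y_z$ on all coordinates outside $S$ where $y_z$ differs from $a$. On this event, writing $\sigma(z)=\langle z,\bar y\rangle_S$ and using (10), we get

$$\langle\xi,y_z-a\rangle\ge2\Delta,\qquad\langle\xi,a'-a\rangle=0,\qquad\langle\xi,\bar y-a\rangle\le\sigma(z)+2q.$$

Hence $Y\ge(\min\{2\Delta,\,2-\sigma(z)\})_+$. Since $\sigma(-z)=-\sigma(z)$, these bounds for $z$ and $-z$ add up to at least $4$. So $\mathbb EY\ge2^{1-q}u_K$, and by (9) it suffices to check that

$$(1-2^{1-q})u_K+u_{K+1}+\dots+u_{K+q}\le b_q/2.$$

The left side decreases in $K$, and $K\ge q+1$. For $q=2$ and $K=3$, the inequality reads $173/256\le3/4$. For $q=3$ and $K=4$, it reads $1815/2048\le15/16$. Both hold. ∎

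**Proof of Lemma 4.** We use Sudakov minoration for Bernoulli processes (Talagrand, 2021, Chapter 6). It provides an absolute constant $c_0>0$ such that any $\ell$ vectors $v_i\in[-1,1]^m$ at pairwise Euclidean distance at least $\lambda$ satisfy

$$\mathbb E\max_i\langle\xi,v_i\rangle\ge c_0\min\{\lambda\sqrt{\ln\ell},\ \lambda^2\}.\tag{13}$$

Fix an integer $\ell$ with $c_0\sqrt{(\ln\ell)/200}\ge2$. Then fix $K_0$ such that, for all $K\ge K_0$,

$$\sqrt{\ell K/2}\le K/800,\qquad c_0K/200\ge2\sqrt K.$$

We keep the notation of the previous proof. If $\Delta=0$ or Case 1 applies, that proof uses at most three points. If $K<K_0$, it uses at most $4^{K_0}+3$ points. So assume that $K\ge K_0$ and $4t\ge\Delta\ge1$.

*Suppose that $t\le K/400$.* Choose $z$ with $|\langle z,a\rangle_S|=2K-D$. By (10), $y_z$ is at distance at least $t$ from both $a$ and $a'$. Put $k=\lceil t/2\rceil$. The numbers $k_1=\lceil d(y_z,a)/2\rceil$ and $k_2=\lceil d(y_z,a')/2\rceil$ are at least $k$, and their sum is at least $K$. By concavity and $k\le K-k$,

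$$b_{k_1}+b_{k_2}\ge b_k+b_{K-k}\ge2ku_k+b_K-ku_{K-k}\ge b_K+ku_k.$$

By (4), $u_k\ge10/\sqrt K\ge16u_K$. Since $8k\ge4t\ge\Delta$, (5) and (8) give

$$\omega(\{a,a',y_z\})\ge b_K+ku_k/2\ge b_K+8ku_K\ge b_R.$$

*Suppose that $t>K/400$.* We select $\ell$ points of $F$ one after another. While fewer than $\ell$ have been selected, Chebyshev's inequality and a union bound give a $z$ with $\langle z,y\rangle_S<\sqrt{\ell D}$ for every selected $y$. We add $y_z$. By (10), its Hamming distance from each earlier point is at least

$$t-\tfrac12\sqrt{\ell D}\ \ge\ K/800.$$

The selected points thus have pairwise Euclidean distance at least $\sqrt{K/200}$. By (13), their Rademacher complexity is at least $2\sqrt K$. Finally, (3) gives $b_R\le b_{2K}\le\sqrt{8K/3}<2\sqrt K$. ∎
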